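# Minimax Bounds for Active Learning at Every Confidence Level and Every Number of Lies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro and Nowak determined, up to a logarithmic factor, the expected excess risk attainable by active learning when the Bayes decision set is a Hölder boundary fragment. This paper determines the minimax upper quantiles of that risk up to constant factors, and does so when an adversary may overwrite $B$ of the $n$ answers. The rate has three terms: the Castro–Nowak rate, a confidence term whose exponent changes form at noise parameter $\kappa=2$, and a term that is superlinear in $B/n$. One learner attains this rate in all cases. It loses no logarithmic factor, and it is not told the smoothness, the noise parameters, the confidence level or the number of lies.

**Index Terms.** Active Learning, Minimax Quantiles, Adversarial Corruption, Adaptation, Boundary Fragments

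## I. Introduction

An active learner uses the labels it has seen to decide where to ask next. This feedback saves labels, but it also lets a few misleading answers redirect all later queries. Consider an annotator who is usually conscientious and occasionally careless or hostile. The learner may be misled by bad luck or by answers that follow no noise model at all. A bound on expected error under independent labels says little about the first danger and nothing about the second.

The reference result for smooth decision boundaries is due to Castro and Nowak [1]. Let the boundary in $[0,1]^d$ be the graph of an $\alpha$-Hölder function, let $\kappa\ge1$ be the noise parameter, and put $\rho=(d-1)/\alpha$. They bounded the minimax expected excess risk below by $n^{-\kappa/(2\kappa+\rho-2)}$ and above by $(\log n/n)^{\kappa/(2\kappa+\rho-2)}$, using a learner that knows $\alpha$ and $\kappa$. Wang [2] obtained slower rates by disagreement-based methods, and Yan, Chaudhuri and Javidi [3] gave a line search that adapts to the noise. Locatelli, Carpentier and Kpotufe [4] adapted to both exponents. Given $\delta$ and the Hölder constant, their learner has excess risk of order $(\log^3(n/\delta)/n)^{\kappa/(2\kappa+\rho-2)}$ with probability $1-2\delta$.

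Our main result is the following. Suppose that up to $B$ answers are overwritten, and let $e^{-n}\le\delta\le e^{-2}$. The smallest excess risk that can be guaranteed with probability $1-\delta$ is, up to constant factors,

$$
\Psi=n^{-\frac{\kappa}{2\kappa+\rho-2}}+\Big(\frac{\log(1/\delta)}{n}\Big)^{\nu}+\Big(\frac Bn\Big)^{\frac{\kappa+\rho}{\kappa+\rho-1}},
\qquad
\nu=\begin{cases}\dfrac{\kappa+\rho}{2\kappa+\rho-2},&\kappa\le2,\\[2mm] \dfrac{\kappa}{2\kappa-2},&\kappa\ge2.\end{cases}
\tag{1}
$$

A learner that knows only $n$ and $d$ attains (1). For example, take a Lipschitz boundary in the plane and $\kappa=2$. The rate $n^{-2/3}$ then survives $n^{5/9}$ lies and holds with failure probability $\exp(-n^{1/3})$. Neither $5/9$ nor $1/3$ can be increased.

The new terms have a geometric explanation. A smooth bump of height $w$ can have a base of measure $w^\rho$, and overlooking it costs $w^{\kappa+\rho}$. A learner that has noticed nothing may spend only $nw^\rho$ queries there. Chance then hides the bump with probability about $\exp(-nw^{2\kappa+\rho-2})$, and a liar hides it with $nw^{\kappa+\rho-1}$ lies. For $\kappa>2$, chance does more damage by shifting the whole boundary.

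Search with lies has a long history [5]. Chen, Du and Jamieson [6] study corrupted labels in stream-based active learning. The papers [7], [8] bound cumulative loss in corrupted contextual search. The closest precedent for the last term of (1) is due to Zhao and Wan [9]. For passive Lipschitz regression they obtain, up to logarithms, the exponent that corresponds to $\kappa=2$ and $\alpha=1$, and they use smoothness to remove spikes created by an attacker. For pointwise density estimation, Liu and Gao [10] show that one cannot adapt to both the smoothness and the level of arbitrary contamination. Here joint adaptation costs only a constant, because the learner can concentrate queries on a suspicious bump. Inventing a bump therefore takes far more lies than hiding one.

Section II sets up the problem and Section III develops a bisection principle. Section IV gives the lower and upper bounds, and Section V concludes. The longer proofs are in the Appendices.

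## II. Problem Formulation

Let $d\ge2$ and $D=d-1$. Features are pairs $(x,t)\in[0,1]^D\times[0,1]$ with uniform marginal distribution. Labels take the values $\pm1$, and $f(x,t)$ is the conditional mean of the label. We write $|S|$ for the Lebesgue measure of a set $S$.

For $\alpha,L>0$, let $\Sigma(L,\alpha)$ consist of the functions $g:[0,1]^D\to[0,1]$ that have continuous partial derivatives up to order $\lceil\alpha\rceil-1$ and whose Taylor polynomials of that degree satisfy $|g(x')-TP_x(x')|\le L\|x'-x\|^\alpha$. Let $\kappa\ge1$, $0<c\le1/4$ and $C>c$. A distribution belongs to $\mathrm{BF}=\mathrm{BF}(\alpha,\kappa,L,c,C)$ if, for some $g^*\in\Sigma(L,\alpha)$,

$$
2c\,|t-g^*(x)|^{\kappa-1}\le \operatorname{sgn}(t-g^*(x))\,f(x,t)\le 2C\,|t-g^*(x)|^{\kappa-1}
\tag{2}
$$

everywhere, with $\operatorname{sgn}0=1$ and $0^0=1$. In [1] the left inequality is required only where $|f|$ is below a fixed threshold. That version implies (2) with a smaller $c$. As in [4], we require explicitly that the boundary stay in the cube.

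The Bayes set $G^*$ is the epigraph of $g^*$, and a classifier $G$ has excess risk $\mathcal E(G)=\int_{G\triangle G^*}|f|$. We identify a measurable $g:[0,1]^D\to[0,1]$ with its epigraph. By (2),

$$
\tfrac{2c}{\kappa}\|g-g^*\|_\kappa^\kappa\le\mathcal E(g)\le\tfrac{2C}{\kappa}\|g-g^*\|_\kappa^\kappa .
\tag{3}
$$

Data are collected in at most $n$ steps.

**A1 - Sampling:** The learner chooses $X_i\in[0,1]^d$ using earlier queries, earlier answers and its own random draws.

**A2 - Noise:** Given the entire history up to the choice of $X_i$, the label $Y_i$ has mean $f(X_i)$.

**A3 - Lies:** The learner sees only an answer $V_i\in\{\pm1\}$ chosen by an adversary, with $V_i\ne Y_i$ at most $B$ times. The adversary may randomize. It knows $f$, the algorithm and the history including $(X_i,Y_i)$, but not future labels or random draws.

The case $B=0$ is the model of [1]. Throughout,

$$
\gamma=2\kappa+\rho-2,\qquad \varepsilon=n^{-1/\gamma},\qquad \beta=B/n,\qquad \ell=\log(1/\delta).
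$$

The letter $K$ denotes positive constants that depend only on $(d,\alpha,\kappa,L,c,C)$ and may change from line to line. A *dyadic* number is one of $1,\frac12,\frac14,\dots$.

## III. From Thresholds to Boundaries

Probabilistic bisection [11], [12] keeps weights on the possible thresholds, queries their median, and rewards the thresholds that agree with the answer. Since the query is a median, the total weight does not change, whether or not the answer is honest. We use this conservation property with more general rewards. A windowed version appears in [7], and choosing a root to conserve capital is the idea of defensive forecasting [13]. Placing weights on step sizes follows [14].

### A. Bisection with general scores

A *score* is a measurable $\chi:[0,1]^d\to[-\frac12,\frac12]$ that is continuous in $t$ and satisfies $\chi(x,0)\le0\le\chi(x,1)$. Take countably many scores, with weights $p_1(\chi)$ summing to one. A *run* of length $m$ repeats the following for $i=1,\dots,m$.

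1. For each $x$, let $g_i(x)$ be the smallest $t\in[0,1]$ with $\sum_\chi p_i(\chi)\chi(x,t)=0$. It exists by continuity.
2. Draw $x_i$ uniformly from $[0,1]^D$ and query $X_i=(x_i,g_i(x_i))$.
3. Set $p_{i+1}(\chi)=p_i(\chi)(1+V_i\chi(X_i))$.

The output $h(x)$ is the smallest median of $g_1(x),\dots,g_m(x)$. We call $\log(1/p_1(\chi))$ the *cost* of $\chi$. Probabilities in this section are conditional on the history before the run.

**Lemma 1.** *Fix a score $\chi$ of cost $H$. Suppose that $f\chi\ge2\chi^2$ and $(f\chi)(x,t)\ge\Phi(|t-g^*(x)|)$ everywhere, where $\Phi\ge0$ is nondecreasing. With probability at least $1-e^{-\ell}$,*

$$
\int\Phi(|h-g^*|)\le\frac4m\big(H+\ell+4B\|\chi\|_\infty\big).
$$

*Proof:* Write $\chi_i=\chi(X_i)$. By step 1 the weights always sum to one, so $\sum_i\log(1+V_i\chi_i)\le H$. A lie changes one term by at most $4\|\chi\|_\infty$. Hence

$$
\sum_i\log(1+Y_i\chi_i)\le H+4B\|\chi\|_\infty .
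$$

At any fixed feature, the assumption $f\chi\ge2\chi^2$ gives

$$
\mathbb E\frac1{1+Y\chi}=\frac{1-f\chi}{1-\chi^2}\le1-\frac{f\chi}2 .
$$

Put $J_i=\int(f\chi)(x,g_i(x))\,dx$. Averaging over $x_i$ shows that the products $\prod_{i\le k}e^{J_i/2}/(1+Y_i\chi_i)$ form a supermartingale starting at one. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$
\tfrac12\sum_iJ_i\le\ell+H+4B\|\chi\|_\infty .
$$

At every $x$, at least half of the $g_i(x)$ are at least as far from $g^*(x)$ as $h(x)$ is. Thus $\sum_iJ_i\ge\frac m2\int\Phi(|h-g^*|)$. ∎

### B. Ramp scores

Given a measurable *center* $g:[0,1]^D\to[0,1]$ and dyadic numbers $u,w,\lambda$, define the *ramp*

$$
\chi(x,t)=\frac\lambda2\operatorname{sgn}(t-g(x))\min\Big\{\frac{(|t-g(x)|-2u)_+}{w},\,1\Big\}.
$$

**Lemma 2.** *Consider a ramp of cost $H$ with $\|g-g^*\|_\infty\le u$. Each of the following bounds holds with probability at least $1-e^{-\ell}$.*

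*(a) If $w=u$ and $cu^{\kappa-1}<\lambda\le2cu^{\kappa-1}$, then*

$$
\big|\{|h-g^*|>4u\}\big|\le K\Big(\frac{H+\ell}{mu^{2\kappa-2}}+\frac B{mu^{\kappa-1}}\Big).
$$

*(b) If $\kappa\ge2$ and $cu^{\kappa-2}w<\lambda\le2cu^{\kappa-2}w$, then*

$$
\int\min\{|h-g^*|,w\}^\kappa\le K\Big(u^\kappa+\frac{H+\ell}{mu^{\kappa-2}}+\frac{Bw}m\Big).
$$

*Proof:* Let $y=|t-g^*(x)|$. Wherever $\chi\ne0$, we have $y\ge u$, and $\chi$ has the sign of $f$.

In case (a), such points satisfy $2|\chi|\le2cu^{\kappa-1}\le|f|$. Also $|\chi|=\lambda/2$ when $y\ge4u$. Apply Lemma 1 with $\Phi(y)=c^2u^{2\kappa-2}\mathbf 1\{y\ge4u\}$.

In case (b), such points satisfy $2|\chi|\le\lambda y/w\le2cu^{\kappa-2}y\le|f|$. If $y\ge6u$, then $|t-g(x)|-2u\ge y/2$, so $|\chi|\ge\frac c4u^{\kappa-2}\min\{y,w\}$. Apply Lemma 1 with $\Phi(y)=\frac{c^2}2u^{\kappa-2}\min\{y,w\}^\kappa\mathbf 1\{y\ge6u\}$. ∎

## IV. Boundary Fragments ($d>1$)

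### A. Minimax Lower Bounds

**Theorem 1.** *Let $0\le B\le n$ be an integer and let $2\le\ell\le n$. For every learner, even one that knows all the parameters, there are a distribution in $\mathrm{BF}$ and an adversary obeying (A3) such that*

$$
\Pr\big(\mathcal E(\widehat G_n)\ge\Psi/K\big)>e^{-\ell}.
$$

The proof is in Appendix A. The first term of $\Psi$ is the bound of [1]. Passive sampling suffers more from lies, as the next statement shows.

**Proposition 1.** *Suppose that the features are i.i.d. uniform and $1\le B\le n$. For every learner, some distribution in $\mathrm{BF}$ and some adversary force $\mathcal E(\widehat G_n)\ge\beta/K$ with probability at least $1/4$.*

The proof is in Appendix B. The corresponding term of (1) is $\beta^{1+1/(\kappa+\rho-1)}$, so feedback improves robustness as well as accuracy.

### B. Upper Bounds

The learner works in two phases. The first produces an estimate that is accurate apart from spikes on a small set. The second decides which spikes to remove. We need two constructions.

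*Local medians.* Fix integers $q\ge1$ and $j\ge0$. Partition $[0,1]^D$ into *cells* of side $2^{-j}$, and each cell into $q^D$ equal subcubes. Given an offset $o\in[0,2^{-j}/q)^D$, the *nodes* are the lower corners of the subcubes, shifted by $o$. On each cell, let $I^o_{q,j}h$ be the polynomial of degree at most $q-1$ in each variable that agrees with $h$ at the nodes of that cell. Let $M_{q,j}h(x)$ be the smallest median of $I^o_{q,j}h(x)$ when $o$ is uniform.

*Weights built from an estimate.* A *move* replaces a function $h$ by

$$
I^0_{q,j}\big(M_{q,j}h+vz\big),\quad\text{truncated to }[0,1],
$$

where $v$ is dyadic and $z$ assigns an integer to each node. Call an integer *geometric* if it equals $k\ge0$ with probability $2^{-k-1}$. In a random move, $q-1$, $j$, $\log_2(1/v)$ and an auxiliary integer $a$ are independent and geometric. Given these, the entries of $z$ are independent. Each equals $k\ne0$ with probability $e^{-a}/(8k^2)$, and is zero otherwise.

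Starting from $h$, apply a geometric number of independent random moves. Use the result as the center of a ramp whose parameters $\log_2(1/u)$, $\log_2(1/w)$, $\log_2(1/\lambda)$ are independent and geometric. Let $p^h$ be the law of this ramp. It has countable support.

**Phase 1.** Put $h_0\equiv\frac12$ and $T=\lfloor\log_2(n/2+1)\rfloor$. For $k=1,\dots,T$, perform a run of length $2^{k-1}$ with initial weights $p^{h_{k-1}}$, and call its output $h_k$. Let $\bar h=h_T$.

**Phase 2.** List the integer triples $(q,j,s)$ with $q\ge1$ and $j,s\ge0$ in order of increasing $q+j+s$. For the $r$-th triple, form the candidate $\bar g_r$ by projecting $\bar h(x)$ onto

$$
\big[M_{q,j}\bar h(x)-2^{-s},\ M_{q,j}\bar h(x)+2^{-s}\big]
$$

and then onto $[0,1]$. If $|\{\bar g_r\ne\bar h\}|>r^{-8}$, reset $\bar g_r$ to $\bar h$.

Start with $\bar h$ as champion. For $r=\lfloor\sqrt n/2\rfloor,\dots,2,1$, in this order, hold a *match* between the champion and $\bar g_r$. Query $\lfloor n/(4r^2)\rfloor$ independent uniform points between their graphs. The classifier that agrees with more answers becomes the champion. After a tie, or if the region has measure zero, the champion stays. The last champion is $\widehat G_n$.

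Each phase uses at most $n/2$ queries. Comparing classifiers where they disagree is a standard device; see [16]. The order of the matches and the reset rule keep this selection from costing a logarithm.

**Theorem 2.** *The learner above depends only on $n$ and $d$. For every class $\mathrm{BF}(\alpha,\kappa,L,c,C)$ there is a constant $K$ with the following property. For all $n\ge1$, $B\ge0$ and $\ell\ge1$, every distribution in the class and every adversary obeying (A3),*

$$
\Pr\big(\mathcal E(\widehat G_n)>K\Psi\big)\le e^{-\ell}.
$$

The proof is in Appendix C. Since $\nu>\kappa/\gamma$, integrating over $\ell$ gives the upper half of the next statement. Theorem 1 with $\ell=2$ gives the lower half.

**Corollary 1.** *For $n\ge2$ and $0\le B\le n$, the minimax expected excess risk is of exact order*

$$
n^{-\frac\kappa{2\kappa+\rho-2}}+(B/n)^{\frac{\kappa+\rho}{\kappa+\rho-1}} .
$$

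At $B=0$ this is the main theorem of [1], without its logarithmic gap.

## V. Final Remarks

Theorems 1 and 2 describe how accuracy, confidence and tolerance of lies trade off for boundary fragments. One learner is optimal in all three respects at once. The same rates hold for any feature density bounded above and away from zero, since such a density changes the excess risk only by constant factors.

There are limits to what has been shown. The learner manipulates infinitely many weights, and we make no claim of computational efficiency. The constants are neither optimized nor claimed to be uniform in the class parameters. Decision sets that are not epigraphs, and adversaries who foresee the noise, are not covered.

## Appendix A: Proof of Theorem 1

We use three standard facts, for which see [17].

- *Bretagnolle–Huber:* $P(S)+P'(S^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $S$. Its use for minimax quantiles is developed in [18].
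- *Fano:* if $N\ge2$ laws satisfy $\mathrm{KL}(P_k\|P_0)\le J$ for some law $P_0$, then every test among them errs under some $P_k$ with probability at least $1-(J+\log2)/\log N$.
- *Varshamov–Gilbert:* for $M\ge8$ there are at least $2^{M/8}$ vectors in $\{0,1\}^M$ with pairwise Hamming distances at least $M/8$.

The distributions are adapted from [1]. Choose $A_0\ge2$ with $(A_0/(A_0-1))^{\kappa-1}\le C/c$. For $g\in\Sigma(L,\alpha)$ define

$$
f_g(x,t)=\begin{cases}2c\operatorname{sgn}(t-g(x))\,|t-g(x)|^{\kappa-1},&t<A_0g(x),\\ 2c\,t^{\kappa-1},&t\ge A_0g(x).\end{cases}
$$

In the second case $t-g\le t\le\frac{A_0}{A_0-1}(t-g)$, so (2) holds with boundary $g$. Moreover $|f_g|\le\frac12$ and

$$
|f_g-f_0|(x,t)\le Kg(x)^{\kappa-1}\mathbf 1\{t<A_0g(x)\}.
\tag{4}
$$

Let $P_g$ be the law of everything the learner sees under $f_g$ when there are no lies. Two signs with means $a,b\in[-\frac12,\frac12]$ have divergence at most $2(a-b)^2$. By the chain rule, the divergence between $P_0$ and $P_g$, in either order, is at most $2\,\mathbb E\sum_i(f_g-f_0)^2(X_i)$, with the expectation taken under the first law.

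A point with $0<t<g(x)$ has opposite Bayes labels under $f_0$ and $f_g$. Therefore every classifier satisfies

$$
\mathcal E_0(G)+\mathcal E_g(G)\ge\int\!\!\int_0^{g(x)}2c\min\{t,g(x)-t\}^{\kappa-1}dt\,dx\ge\|g\|_\kappa^\kappa/K .
\tag{5}
$$

For an integer $m\ge1$, put $w=m^{-\alpha}$ and split $[0,1]^D$ into $m^D$ cubes $Q$ of measure $w^\rho$. Rescaling a fixed, sufficiently small, smooth bump gives functions $0\le g_Q\le w$ supported inside $Q$. All their subset sums lie in $\Sigma(L,\alpha)$. They satisfy $\|g_Q\|_1\ge w^{1+\rho}/K$ and $\|g_Q\|_\kappa^\kappa\ge w^{\kappa+\rho}/K$. It suffices to treat the three terms of $\Psi$ separately.

*First term.* Take at least $2^{m^D/8}$ subset sums with pairwise $L_1$ distances at least $w/K$. Each has $\mathrm{KL}(P_g\|P_0)\le Knw^{2\kappa-2}=Knw^\gamma m^D$. Let $m=\lceil K'\varepsilon^{-1/\alpha}\rceil$ for a large constant $K'$. By Fano's inequality, under one of these laws $|\widehat G_n\triangle G^*|\ge w/K$ with probability at least $\frac12$.

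At least half of any set of measure $y$ lies at vertical distance $y/4$ or more from the boundary. Hence $\mathcal E(G)\ge|G\triangle G^*|^\kappa/K$, and the excess risk is at least $\varepsilon^\kappa/K$.

*Second term.* For every $m$, some column $Q\times[0,1]$ receives at most $nw^\rho$ queries in expectation under $P_0$. For this cube, (4) gives $\mathrm{KL}(P_0\|P_{g_Q})\le Knw^\gamma$. Take the least $m$ for which this bound is at most $\ell/4$. Since $\ell\le n$, we have $w^\gamma\ge\ell/(Kn)$.

Let $S$ be the event that $\mathcal E_0(\widehat G_n)$ is at least half of the right side of (5). On $S^c$ the same lower bound holds for $\mathcal E_{g_Q}(\widehat G_n)$. One of $P_0(S)$ and $P_{g_Q}(S^c)$ is at least $\frac14e^{-\ell/4}$, which exceeds $e^{-\ell}$. This gives the lower bound $(\ell/n)^{(\kappa+\rho)/\gamma}/K$.

For $\kappa>2$, use instead a constant function $g\equiv w$ with $w^{2\kappa-2}=\ell/(Kn)$ and $K$ large. The divergence is again at most $\ell/4$, and (5) gives $(\ell/n)^{\kappa/(2\kappa-2)}/K$.

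*Third term.* Let $B\ge1$, choose $Q$ as above, and let the truth be $f_{g_Q}$. An unrestricted adversary can turn each label into an answer of mean $f_0(X_i)$, changing it with probability $|f_{g_Q}-f_0|(X_i)/2$. The learner's observations then have law $P_0$. By (4), the expected number of changes is at most $Knw^{\kappa+\rho-1}$.

Take the least $m$ for which this bound is at most $B/2$, so that $w^{\kappa+\rho-1}\ge\beta/K$. Now make the adversary stop after $B$ changes. By Markov's inequality, the resulting law $P'$ is within total variation $\frac12$ of $P_0$. So one of $P_0(S)$ and $P'(S^c)$ is at least $\frac14>e^{-\ell}$. By (5), the corresponding excess risk is at least $\beta^{(\kappa+\rho)/(\kappa+\rho-1)}/K$. ∎

## Appendix B: Proof of Proposition 1

Repeat the last argument with a constant function $g\equiv w$. Under uniform sampling, (4) bounds the expected number of changes by $Knw^\kappa$. Choose $w^\kappa=\beta/K$ with $K$ large enough that this is at most $B/2$, and apply (5). ∎

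## Appendix C: Proof of Theorem 2

Since $\mathcal E\le1$, we may assume that $\Psi$ is smaller than any prescribed constant. In particular $n$ is large. Put

$$
\psi=\Psi^{1/\kappa},\qquad \omega=\Psi^{1/(\kappa+\rho)} .
$$

The definition of $\Psi$ gives

$$
\varepsilon\le\psi,\qquad \varepsilon^{\frac{\kappa}{\kappa+\rho}}\le\omega,\qquad \beta\le\omega^{\kappa+\rho-1},\qquad
\frac\ell n\le\begin{cases}\omega^\gamma,&\kappa\le2,\\ \psi^{2\kappa-2},&\kappa\ge2.\end{cases}
\tag{6}
$$

Fix $q=\lceil\alpha\rceil$ and a power of two $A\ge3q^{qD}$. Write

$$
b_j=L(\sqrt D\,2^{-j})^\alpha,\qquad \tau_h(v)=\big|\{|h-g^*|>v\}\big| .
$$

The *cost of a center* is minus the logarithm of the probability that the random moves produce it. The next two lemmas are proved at the end of this appendix.

**Lemma 3.** *Let $Q$ be a cell of side $2^{-j}$ and let $v\ge b_j$.*

*(a) If $|h-g^*|\le v$ at the nodes of $Q$ with offset $o$, then $|I^o_{q,j}h-g^*|\le Av$ on $Q$.*

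*(b) If $|Q\cap\{|h-g^*|>v\}|<|Q|/(2q^D)$, then $|M_{q,j}h-g^*|\le Av$ on $Q$.*

**Lemma 4.** *Let the moves start from a measurable $h$ with values in $[0,1]$, and let $v\in[\varepsilon,1]$ be dyadic. Some center $g$ with $\|g-g^*\|_\infty\le A^2v$ has cost at most*

$$
K(\log^2n+v^{-\rho}).
\tag{7}
$$

*For every integer $a\ge0$, some such center has cost at most*

$$
K(\log n+a)+Kv^{-\rho}\Big(e^{-a}+(a+1)\sum_{k\ge0}\tau_h(2^kv)\Big).
\tag{8}
$$

All ramps used below have $u,w,\lambda\ge n^{-K}$. Their costs therefore exceed those of their centers by at most $K\log n$.

### A. The first phase

We show that, with probability at least $1-e^{-\ell}$,

$$
\int\min\{|\bar h-g^*|,\omega\}^\kappa\le K\Psi .
\tag{9}
$$

*Case $\kappa\ge2$.* The last run has length at least $n/8$. Choose dyadic numbers $v\in[\psi,2\psi)$ and $w\in[\omega,2\omega)$, and set $u=A^2v$. Use the center given by (7), with $\lambda$ as in Lemma 2(b). This ramp has cost

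$$
H\le K\varepsilon^{-\rho}=Kn\varepsilon^{2\kappa-2}\le Kn\psi^{2\kappa-2}.
$$

By (6), each of the three terms in Lemma 2(b) is at most $K\Psi$. This proves (9).

*Case $\kappa<2$.* Here we use several runs. Each one leaves errors on a smaller set, which makes an accurate center cheaper in the next run.

Fix an integer $R$ with $R\gamma/2>\kappa$. The last $R$ runs all have length at least $n/K$. Let $\tau_1,\dots,\tau_R$ be the functions $\tau_h$ of their outputs, in chronological order. For dyadic $v\in[\varepsilon,1]$ put

$$
\theta=\theta(v)=(\varepsilon/v)^{\gamma/2},\qquad
\xi=\xi(v)=\frac{\ell+\log^2n}{nv^{2\kappa-2}}+\frac\beta{v^{\kappa-1}} .
$$

Note that $v^{-\rho}/(nv^{2\kappa-2})=\theta^2$. We claim that, for all these $v$ and all $r\le R$,

$$
\tau_r(v)\le K\big(\theta^r+\xi\,(1+\theta\log^rn)\big).
\tag{10}
$$

For each pair $(r,v)$ we apply Lemma 2(a) once, with $u=A^2v$ and with $\ell+\log n$ in place of $\ell$. The ramp is determined by the history before the run. If $A^2v>1$, no application is needed, because then $\tau_r(4A^2v)=0$. There are at most $K\log n$ applications, so all of them succeed with probability at least $1-e^{-\ell}$.

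For $r=1$, the center from (7) gives

$$
\tau_1(4A^2v)\le K(\theta^2+\xi).
$$

Rescaling $v$ by $4A^2$ changes $\theta$ and $\xi$ only by constant factors. For $v<4A^2\varepsilon$, inequality (10) is trivial because $\theta\ge1/K$. So (10) holds for $r=1$.

Suppose that it holds for $r$. The sum in (8) has at most $K\log n$ nonzero terms. Along it, $\theta$ decreases geometrically and $\xi$ does not increase. Hence

$$
\sum_{k\ge0}\tau_r(2^kv)\le K(\theta^r+\xi\log^{r+1}n).
$$

Take $a=\lceil r\log(1/\theta)\rceil$. Then $e^{-a}\le\theta^r$, $a\le K\log n$ and $(a+1)\theta\le K$. The center from (8) gives

$$
\begin{aligned}
\tau_{r+1}(4A^2v)&\le K\theta^2(a+1)\big(\theta^r+\xi\log^{r+1}n\big)+K\xi\\
&\le K\big(\theta^{r+1}+\xi\,(1+\theta\log^{r+1}n)\big).
\end{aligned}
$$

Rescaling as before completes the induction.

The left side of (9) is at most $K\varepsilon^\kappa+K\sum_vv^\kappa\tau_R(v)$, where $v$ ranges over the dyadic numbers in $[\varepsilon,\omega]$. By the choice of $R$, $\sum_vv^\kappa\theta^R\le K\varepsilon^\kappa$.

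For the other terms, (6) gives $\omega^\gamma\ge n^{-\kappa/(\kappa+\rho)}$, and hence $(\ell+\log^2n)/n\le K\omega^\gamma$. Therefore

$$
v^\kappa\xi\le K\omega^\gamma v^{2-\kappa}+\omega^{\kappa+\rho-1}v\le K\Psi\,(v/\omega)^{2-\kappa}.
$$

Now $\sum_v(v/\omega)^{2-\kappa}\le K$. Also

$$
\sum_v(v/\omega)^{2-\kappa}\,\theta\log^Rn\le K(\varepsilon/\omega)^{\min\{2-\kappa,\ \gamma/2\}}\log^{R+1}n\le K,
$$

because $\varepsilon/\omega\le\varepsilon^{\rho/(\kappa+\rho)}$. This proves (9).

### B. A good candidate

Assume (9). By Markov's inequality, $\tau_{\bar h}(\omega)\le K_1\omega^\rho$ for a constant $K_1$. Let $j$ be the largest integer with $2^{-jD}>2q^DK_1\omega^\rho$. It is nonnegative because $\Psi$ is small.

Put $v=\max\{\omega,b_j\}$, so that $v\le K\omega$. Lemma 3(b) applies to every cell and gives

$$
\|M_{q,j}\bar h-g^*\|_\infty\le Av .
$$

Choose $s\ge0$ with $2Av\le2^{-s}<4Av$, and let $r$ be the position of $(q,j,s)$ in the list. Then $r\le K\log^3(1/\omega)\le\sqrt n/2$.

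Both intervals used to define $\bar g_r(x)$ contain $g^*(x)$. Hence

$$
|\bar g_r-g^*|\le\min\{|\bar h-g^*|,\ K\omega\}.
$$

Both intervals also contain $\bar h(x)$ whenever $|\bar h(x)-g^*(x)|\le\omega$. So $|\{\bar g_r\ne\bar h\}|\le K_1\omega^\rho\le r^{-8}$, and this candidate is not reset. By (3) and (9),

$$
\mathcal E(\bar g_r)\le K\Psi .
\tag{11}
$$

### C. The matches

Put $\Delta=\sqrt{\ell/n}+\beta$. Consider match $i$, between functions $g,g'$ with epigraphs $G,G'$, named so that $\mathcal E(g)\le\mathcal E(g')$. If $G\triangle G'$ is null, the two risks are equal. Otherwise the match uses $n_i\ge n/(8i^2)$ queries, and each variable $Y(\mathbf 1_G-\mathbf 1_{G'})(X)$ has conditional mean

$$
\frac{\mathcal E(g')-\mathcal E(g)}{\|g-g'\|_1}.
$$

By the Azuma–Hoeffding inequality, their average falls more than $\sqrt{2(\ell+\log(2i^2))/n_i}$ below this mean with probability at most $e^{-\ell}/(2i^2)$. Lies change the average by at most $2B/n_i$. So with probability at least $1-e^{-\ell}$, simultaneously over all matches, $g'$ can win only if

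$$
\mathcal E(g')-\mathcal E(g)\le Ki^2\Delta\,\|g-g'\|_1 .
$$

Because of the order of play, each contestant in match $i$ differs from $\bar h$ on a set of measure at most $i^{-8}$. Hölder's inequality and (3) give

$$
\|g-g'\|_1\le(2i^{-8})^{1-1/\kappa}\|g-g'\|_\kappa\le Ki^{8/\kappa-8}\,\mathcal E(g')^{1/\kappa}.
$$

Whichever contestant wins, it follows that

$$
\mathcal E(\text{winner})\le\min\{\mathcal E(g),\mathcal E(g')\}+Ki^{8/\kappa-6}\Delta\,\mathcal E(\text{winner})^{1/\kappa}.
$$

Let $E$ be the largest excess risk among the winners of matches $r,r-1,\dots,1$. Iterating the last inequality, starting from (11), gives

$$
E\le K\psi^\kappa+KS\Delta E^{1/\kappa},\qquad S=\sum_{i\le r}i^{8/\kappa-6}.
\tag{12}
$$

If $\kappa\ge2$, then $S\le2$, and (6) gives $\Delta\le2\psi^{\kappa-1}$. So (12) implies $E\le K\psi^\kappa$.

If $\kappa<2$, then $S\le r^3\le K\log^9(1/\psi)$, and (6) gives

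$$
\Delta\le2\psi^{\kappa-1+\sigma},\qquad \sigma=\frac{\rho(2-\kappa)}{2(\kappa+\rho)}>0 .
$$

As $\Psi$ is small, the coefficient $KS\Delta$ in (12) is at most $\psi^{\kappa-1}/2$. Either $E\le\psi^\kappa$, or the last term of (12) is at most $E/2$. In both cases $E\le K\psi^\kappa$.

We have shown that $\mathcal E(\widehat G_n)\le K\Psi$ with probability at least $1-2e^{-\ell}$. Replacing $\ell$ by $\ell+\log2\le2\ell$ changes $\Psi$ by a constant factor and proves the theorem. ∎

### D. Proof of Lemma 3

On $Q$, the function $g^*$ is within $b_j$ of a Taylor polynomial of degree $q-1$, and interpolation reproduces that polynomial. Each of the $q^D$ Lagrange basis polynomials is a product of $(q-1)D$ factors, each bounded by $q$ on $Q$. So the interpolant is within $q^{qD}(v+b_j)+b_j\le Av$ of $g^*$. This is (a).

Under a uniform offset, each node is uniform on its subcube. Under the hypothesis of (b), a union bound shows that some node of $Q$ has error above $v$ with probability less than $\frac12$. Thus (a) applies to more than half of the offsets, and the median obeys the same bound. ∎

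### E. Proof of Lemma 4

We first prove (8), using one move. Let $j\ge0$ be the least integer with $b_j\le v$. Then $j\le K\log n$, and the number of nodes is $N\le Kv^{-\rho}$.

At a node $x$, put $y_x=g^*(x)-M_{q,j}h(x)$. Set $z_x=0$ if $|y_x|\le Av$, and otherwise let $z_x$ be an integer nearest to $y_x/v$. All corrected node values are within $Av$ of $g^*$. By Lemma 3(a), the move ends within $A^2v$ of $g^*$.

Let $N_x$ be the number of integers $k\ge0$ with $|y_x|>A2^kv$. By Lemma 3(b), the fraction of cells that contain a node with $|y_x|>A2^kv$ is at most $2q^D\tau_h(2^kv)$. Therefore

$$
\sum_xN_x\le2q^DN\sum_{k\ge0}\tau_h(2^kv).
$$

A zero entry of $z$ has probability at least $1-e^{-a}/2$, so it costs at most $e^{-a}$. A nonzero entry has $N_x\ge1$ and $|z_x|\le A2^{N_x}$, so it costs $a+\log(8z_x^2)\le K(a+1)N_x$. The geometric integers together cost at most $K(\log n+a)$. Adding these contributions gives (8).

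For (7) we refine scale by scale, as in the classical entropy bound for Hölder classes [15]. Apply the move just described with $a=0$ at the scales $v'=1,\frac12,\dots,v$. Before the move at scale $v'$, the current function is within $2A^2v'$ of $g^*$, so the sum in (8) is at most $K$. That move therefore costs at most $K(\log n+v'^{-\rho})$. There are at most $K\log n$ moves, and summing their costs gives (7). ∎
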